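# The Price of Nonlocality in the Bernstein von-Mises Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy in the Bernstein von-Mises approximation must be given up to make a regression prior nonlocal. Accuracy is measured by any $\alpha$-divergence, averaged over the prior. At a given signal strength, no prior does asymptotically better than the $g$-prior. For orthogonal designs, the best nonlocal prior has the error of a $g$-prior with three times as many regressors. The first-order product moment prior attains this error, and optimality forces its shape. For correlated designs the factor lies between one and three, and we identify it together with an optimal prior. The error variance may be known or unknown.

## 1 Introduction

The Bernstein von-Mises (BVM) theorem says that a posterior distribution is close to the normal law centered at the maximum likelihood estimator. In fixed dimension the prior hardly matters. When the number $p$ of regressors grows with the sample size $n$, it matters a great deal, and in Gaussian regression with known variance it is the only source of error.

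Sufficient conditions in growing dimension were given by Ghosal (1999), Bontemps (2011) and Katsevich (2023), and for sparse models by Castillo et al. (2015) and Li and Lu (2026). Panov and Spokoiny (2015) gave an example of failure. Johnstone (2010) worked out when the theorem holds for Gaussian priors. Fang and Ghosh (2024) treated the hierarchical $g$-prior (Zellner, 1986; Liang et al., 2008) when $p=O(n^{1/4})$ and $\beta^TX^TX\beta\asymp n$. They also treated the nonlocal product moment (pMOM) prior of Johnson and Rossell (2010, 2012) with known variance. Rossell and Telesca (2017) compared posterior modes under nonlocal priors with the maximum likelihood estimator. To our knowledge, none of this work gives a lower bound valid for all nonlocal priors.

Fang and Ghosh obtain the same form of limit for both of their priors. We ask whether nonlocality is really free, and if not, which nonlocal prior costs least. Write $|\theta|^2=\beta^TX^TX\beta/\sigma^2$. We show that the smallest possible BVM error is asymptotically the divergence between $N(0,1)$ and $N(\gamma,1)$, where

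$$\gamma=\frac{p}{|\theta|}\ \text{ among all priors},\qquad \gamma=\frac{p+2\nu}{|\theta|}\ \text{ among nonlocal priors}.$$

Here $\nu\le p$ depends on the design, and $\nu=p$ exactly when the design is orthogonal. In that case, with $|\theta|^2$ proportional to $n$, the best nonlocal prior needs nine times the sample size of the $g$-prior to reach a given error.

The proofs reduce the question to a Dirichlet eigenvalue problem. Squared ground states appear as least favorable priors in Bickel (1981). The associated variational problem is known on the half-line (Bercher and Vignat, 2009) and on orthants (Lam et al., 2026). Our contribution is to show that it gives the exact BVM error among priors that need have no density, no finite Fisher information and no exact zeros.

Section 2 contains definitions and preliminary lemmas. Section 3 treats the $g$-prior and Section 4 nonlocal priors. Section 5 is a discussion, and Section 6 contains the proofs.

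## 2 Some Preliminary Results

### 2.1 Notations

Let $Y=X\beta+\sigma z$ with $z\sim N_n(0,I_n)$ and $X$ of full rank $p=p_n\to\infty$. Priors are proper and may depend on $n$ and $X$. The variance is known except in Section 4.2. Put $V=(X^TX)^{-1}$, $\hat\beta=VX^TY$ and

$$\theta=V^{-1/2}\beta/\sigma,\qquad x=V^{-1/2}\hat\beta/\sigma,\qquad t_j=\frac{\beta_j}{\sigma\sqrt{V_{jj}}}=u_j^T\theta .$$

Then $x\sim N(\theta,I_p)$ is sufficient, and $t_j$ is the $j$th coefficient in units of its standard error. The $u_j$ are unit vectors whose Gram matrix $\Gamma$ is the correlation matrix of $\hat\beta$. For nonlocal priors we assume

**(D)** the eigenvalues of $\Gamma$ lie in $[1/K,K]$ for a fixed $K$.

This holds if the eigenvalues of $X^TX/n$ are bounded away from $0$ and $\infty$.

We write $\phi$ for the standard normal density, $P_s$ for convolution with $N(0,sI_p)$, and $\langle f,f'\rangle=\int ff'$. For an open set $S$, let

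$$\lambda(S)=\inf\{\|\nabla F\|_2^2:\ F\in C_c^\infty(S),\ \|F\|_2=1\}.$$

### 2.2 $\alpha$-divergence Criterion

Fix $0<\alpha<1$ and put $c=\alpha(1-\alpha)$. The $\alpha$-divergence is $D_\alpha(p_1,p_2)=(1-\int p_1^\alpha p_2^{1-\alpha})/c$. In particular $D_{1/2}$ is twice the squared Hellinger distance. For $\gamma\in[0,\infty]$, let

$$d_\alpha(\gamma)=(1-e^{-c\gamma^2/2})/c,$$

which is the divergence between $N(0,1)$ and $N(\gamma,1)$. The **BVM error** of a prior $\Pi$ is

$$\mathcal E_\alpha(\Pi)=E\,D_\alpha\big(\Pi(d\beta\mid Y),\,N(\hat\beta,\sigma^2V)\big),$$

where $\beta$ is drawn from $\Pi$ and $Y$ from the model. Regard $\Pi$ as a law of $\theta$. Let $\pi$ be the density of its absolutely continuous part, and let $m=P_1\Pi$ be the density of $x$. By Bayes' formula,

$$1-c\,\mathcal E_\alpha(\Pi)=A(\Pi):=\iint\pi(\theta)^\alpha m(x)^{1-\alpha}\phi(x-\theta)\,d\theta\,dx=\langle\pi^\alpha,P_1m^{1-\alpha}\rangle. \tag{1}$$

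The functional $A$ is concave, because $(u,v)\mapsto u^\alpha v^{1-\alpha}$ is concave and increasing. For probability densities, Hölder's inequality gives

$$\Big|\int p_1^\alpha p_2^{1-\alpha}-\int q_1^\alpha q_2^{1-\alpha}\Big|\le\|p_1-q_1\|_1^\alpha+\|p_2-q_2\|_1^{1-\alpha}. \tag{2}$$

Hence $A$ is continuous in total variation, uniformly in $p$.

### 2.3 Nonlocal priors

A density is usually called nonlocal if it vanishes on the hyperplanes $\beta_j=0$. By (2), this alone does not constrain $\mathcal E_\alpha$, since any density can be altered on a very thin neighborhood of the hyperplanes. We therefore use a quantitative version. Let

$$N_w(\theta)=\#\{j:|t_j|\le w\}$$

count the coefficients within $w$ standard errors of zero. Under the $g$-prior $\theta\sim N(0,gI_p)$ with $g\to\infty$, its mean is of order $p/\sqrt g$, that is, of order $p^{3/2}/|\theta|$.

**Definition.** A sequence of priors is *nonlocal* if $N_w(\theta)|\theta|/p^{3/2}\to0$ in prior probability for some fixed $w>0$.

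For example, assume (D) and let $t_j=\sqrt g\,\zeta_j$, where $g\to\infty$ in probability. Suppose the $\zeta_j$ are i.i.d., independent of $g$, with a finite second moment and a continuous density vanishing at zero. Then $E[N_1\mid g]=p\cdot o(g^{-1/2})$ and $E[|\theta|^2\mid g]=O(gp)$, so the sequence is nonlocal. This covers pMOM priors of every order.

### 2.4 The orthant exponent

Let $\Omega=\{\theta:t_j\ne0\text{ for all }j\}$, a union of $2^p$ convex cones. Let $\Lambda$ be the lowest Dirichlet eigenvalue of the spherical Laplacian on $\Omega\cap\{|\theta|=1\}$, with an eigenfunction $e\ge0$. Define $\nu>0$, $k$ and $h$ by

$$\nu(\nu+p-2)=\Lambda,\qquad k=p+2\nu,\qquad h(\theta)=|\theta|^\nu e(\theta/|\theta|).$$

The function $h$ is harmonic in $\Omega$ and vanishes whenever some $\beta_j=0$.

**Lemma 1.** *Let $p\ge3$. For $F\in C_c^\infty(\mathbb R^p)$ we have $4\|\nabla F\|_2^2\ge(p-2)^2\int F^2/|\theta|^2$. For $F\in H_0^1(\Omega)$,*

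$$4\|\nabla F\|_2^2\ge(k-2)^2\int\frac{F^2}{|\theta|^2},\qquad 4\|\Gamma\|\,\|\nabla F\|_2^2\ge\sum_j\int\frac{F^2}{t_j^2}.$$

Proof: These are standard Hardy inequalities; see Devyver et al. (2015) for cones. The first uses only the radial derivative. On $\Omega$ the angular derivatives add $4\Lambda$ to the constant, and $(p-2)^2+4\Lambda=(k-2)^2$. The last follows from the one-dimensional inequality in each direction $u_j$, together with $\sum_j(u_j^T\nabla F)^2\le\|\Gamma\||\nabla F|^2$.

**Lemma 2.** *We have $p/\|\Gamma\|\le\nu\le p$. Moreover $\nu=p$ if and only if $\Gamma=I$, and then one may take $h=\prod_j|t_j|$.*

## 3 Bernstein von-Mises error for the $g$-prior

We need two lemmas. The first bounds the affinity (1) from above, with no smoothness assumption.

**Lemma 3.** *Let $G=G_n$ be Borel sets, and let $G^+$ be the open $p^{3/4}$-neighborhood of $G$. Define $S$ in either of two ways.*

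*(i) $S=G^+$.*

*(ii) Assume (D), and assume $N_w\le\epsilon\sqrt p$ on $G$, where $\epsilon=\epsilon_n\to0$ and $\epsilon\sqrt p\to\infty$. Put $S=G^+\cap\{N_w<\sqrt{\epsilon p}\}$.*

*Then, uniformly over integrable $f,m\ge0$ with $f=0$ outside $G$,*

$$\langle f^\alpha,P_1m^{1-\alpha}\rangle\le\big(e^{-2c\lambda(S)}+o(1)\big)\|f\|_1^\alpha\|m\|_1^{1-\alpha}.$$

The second evaluates the affinity from the Fourier transform of the square root of the prior.

**Lemma 4.** *Let $\Pi$ have density $\psi^2$ with $\psi\ge0$. Let $\xi$ have density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. If $|\xi|^2-\lambda_n\to0$ in probability for a bounded sequence $\lambda_n\geq 0$, then $A(\Pi)=e^{-2c\lambda_n}+o(1)$.*

Together they give the benchmark against which nonlocal priors will be measured.

**Theorem 1.** *For every sequence of designs and priors,*

$$\mathcal E_\alpha(\Pi)\ge E_\Pi\,d_\alpha(p/|\theta|)-o(1).$$

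*Equality holds up to $o(1)$ for $\beta\mid g\sim N(0,g\sigma^2V)$, with any sequence of distributions for $g>0$.*

Suppose that $|\theta|^2\asymp n$ in prior probability. Then the BVM error of a hierarchical $g$-prior tends to zero if and only if $p=o(\sqrt n)$, and no prior with that signal strength allows a larger $p$. For fixed $g$ this threshold follows from Gaussian calculations such as those of Johnstone (2010).

## 4 Bernstein von-Mises error for nonlocal priors

### 4.1 Fixed $\sigma^2$ case

A nonlocal prior may place $o(\sqrt p)$ coefficients at zero when $|\theta|\asymp p$, so the relevant functions need not vanish on $\partial\Omega$. The next lemma shows that this freedom gains nothing.

**Lemma 5.** *Assume (D), and fix $a,w>0$. Let $S=S_n$ be open, with $\sup_S|\theta|\le(a+o(1))p$ and $\sup_SN_w=o(\sqrt p)$. Then $\lambda(S)\ge k^2/(4a^2p^2)-o(1)$.*

This leads to our main result.

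**Theorem 2.** *Assume (D). Every nonlocal sequence of priors satisfies*

$$\mathcal E_\alpha(\Pi)\ge E_\Pi\,d_\alpha\Big(\frac{p+2\nu}{|\theta|}\Big)-o(1). \tag{3}$$

*If $g\to\infty$ in probability, then the hierarchical prior*

$$\pi(\theta\mid g)\propto h(\theta)^2\exp\{-|\theta|^2/(2g)\} \tag{4}$$

*is nonlocal and attains (3) up to $o(1)$.*

By Lemma 2, nonlocality multiplies the dimension by a factor $k/p\in[1+2/K,\,3]$.

**Example.** Let $\Gamma$ consist of $2\times2$ diagonal blocks with correlation $\rho$. Each cone of $\Omega$ is a product of planar wedges with angles $\pi/2\pm\arcsin\rho$. A wedge of angle $\omega$ carries a positive harmonic function of degree $\pi/\omega$ vanishing on its sides, and degrees add under products. Hence $\nu=p\pi/(\pi+2\arcsin|\rho|)$. For $|\rho|=1/2$ the factor is $5/2$.

When $\Gamma=I$, the prior (4) with $h=\prod_j|t_j|$ is exactly the first-order pMOM prior. In general, by the pMOM prior of order $r$ we mean that, given $g$, the $t_j/\sqrt g$ are i.i.d. with density proportional to $s^{2r}\phi(s)$.

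**Theorem 3.** *Suppose $\|\Gamma-I\|\to0$, so that $k/p\to3$.*

*(i) Let $g$ be nonrandom with $p/g$ bounded. Let the $t_j/\sqrt g$ be i.i.d. with a fixed density $q$ such that $\sqrt q\in H^1(\mathbb R)$. Put $\mathcal I=4\|(\sqrt q)'\|_2^2$, and suppose $M=\int s^2q<\infty$. Then*

$$\mathcal E_\alpha(\Pi)=E_\Pi\,d_\alpha\big(\sqrt{\mathcal IM}\,p/|\theta|\big)+o(1).$$

*For the pMOM prior of order $r$, $\mathcal IM=(2r+1)(4r-1)/(2r-1)$. This equals $9$ for $r=1$ and exceeds $9$ for $r\ge2$.*

*(ii) The first-order pMOM prior attains (3) up to $o(1)$ under any hyperprior with $g\to\infty$ in probability.*

*(iii) Conversely, let $\Pi$ be nonlocal, with $|\theta|/p\to a\in(0,\infty)$ in probability and $\mathcal E_\alpha(\Pi)\to d_\alpha(3/a)$. Then the empirical distribution of $\sqrt{3p}\,|t_j|/|\theta|$, $1\le j\le p$, converges weakly, in prior probability, to the law with density $2s^2\phi(s)$ on $(0,\infty)$.*

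Part (iii) assumes neither independence nor exchangeability. It characterizes the moment density of Johnson and Rossell, up to signs, by the accuracy of its BVM approximation.

### 4.2 Unknown $\sigma^2$ case

Now place a joint prior on $(\beta,\sigma)$, and let $\Pi$ be the resulting law of $\theta$. Put $\hat\sigma^2=|Y-X\hat\beta|^2/(n-p)$. Define $\mathcal E_\alpha$ as the expected divergence between the marginal posterior of $\beta$ and $N(\hat\beta,\hat\sigma^2V)$.

**Theorem 4.** *Let $p=o(n)$. The lower bounds of Theorems 1 and 2 remain valid. The attainment statements of Theorems 1, 2 and 3(ii) remain valid when $(\theta,g)$ is a priori independent of $\sigma$, for any prior on $\sigma^2$.*

This includes the inverse gamma prior used by Fang and Ghosh (2024).

## 5 Discussion

The $g$-prior and the first-order pMOM prior solve the same optimization problem, the first without constraint and the second, for orthogonal designs, under nonlocality. Both have vanishing BVM error when $p/|\theta|\to0$, so a convergence theorem cannot distinguish them. They separate at the critical dimension $p\asymp|\theta|$.

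Averaging over $\beta$ is essential to the question. No lower bound can hold at a prescribed $\beta_0$, because a prior may be flat on a large neighborhood of it. Likewise, there is no conflict with the diffuse priors of Bontemps (2011), which allow larger $p$ at parameter values that are atypical under the prior.

Our results concern the posterior within a model with $p$ regressors, and do not include the model selection step. For correlated designs, (4) charges only the sign patterns with the smallest exponent. By (2), it can be mixed with a vanishing proportion of a fully supported prior without losing optimality. Finally, the thresholds carry over to total variation through the Hellinger distance, but we have not determined the optimal constant in total variation.

## 6 Proofs

Each asymptotic claim may be checked along subsequences, and we pass to subsequences without changing notation.

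**Proof of Lemma 2:**

Let $Q=\prod_jt_j$, $y_j=1/t_j$ and $s=1/\|\Gamma\|$. On $\Omega$,

$$\Delta|Q|^s=|Q|^s\,(s^2y^T\Gamma y-s|y|^2)\le0.$$

Since $|Q|^s$ is homogeneous of degree $sp$, its restriction $v$ to the sphere satisfies $-\Delta_{\mathbb S}v\ge sp(sp+p-2)v$. Barta's (1937) inequality $\int|\nabla_{\mathbb S} F|^2\ge\int(-\Delta_{\mathbb S}v/v)F^2$, valid for test functions supported where $v>0$, gives $\nu\ge sp$.

On the sphere, $Q$ is a sum of spherical harmonics of degree at most $p$, and it vanishes on $\partial\Omega$. Its Rayleigh quotient is therefore at most $p(2p-2)$, with strict inequality unless $Q$ is harmonic. Now $\Delta Q=\sum_{i\ne j}\Gamma_{ij}\prod_{l\ne i,j}t_l$ vanishes identically only if $\Gamma=I$. Thus $\nu\le p$, strictly if $\Gamma\ne I$. If $\Gamma=I$, the two bounds agree and $|Q|$ is a minimizer. ∎

**Proof of Lemma 3:**

Normalize $\|f\|_1=\|m\|_1=1$. The set $S$ is open, since $N_w$ is upper semicontinuous. Let $\mathbb W$ be the $\sigma$-finite law of Brownian motion $(W_s)_{0\le s\le1}$ started from Lebesgue measure. Then

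$$\langle f^\alpha,P_1m^{1-\alpha}\rangle=\int f(W_0)^\alpha m(W_1)^{1-\alpha}\,d\mathbb W .$$

Under $\mathbb P=f(W_0)\mathbb W$, the path is a Brownian motion started from $f$. Under $\mathbb Q=m(W_1)\mathbb W$, the reversed path is a Brownian motion started from $m$. Only paths with $W_0\in G$ contribute to the integral. By Hölder's inequality, an event $B$ contributes at most $\mathbb P(B)^\alpha\mathbb Q(B)^{1-\alpha}$.

*Paths that leave $S$.* By Doob's inequality, the $\mathbb P$-probability of leaving $G^+$ is at most $p/p^{3/2}\to0$. In case (ii) we must also discard

$$B=\{N_w(W_0)\le\epsilon\sqrt p,\ \ \max_sN_w(W_s)\ge\sqrt{\epsilon p}\}.$$

Work under $\mathbb Q$, condition on $W_1$, and let $\mu$ be the conditional mean of $N_w(W_0)$.

Each $u_j^TW_{1-s}$ is a standard Brownian motion. By the strong Markov property, its probability of visiting $[-w,w]$ is at most $C_w$ times its probability of ending there, where $1/C_w=\int_0^w\phi$. If $\mu\le2\epsilon\sqrt p$, Markov's inequality therefore bounds the conditional probability of $B$ by $2C_w\sqrt\epsilon$.

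Suppose instead that $\mu>2\epsilon\sqrt p$. Expand the $j$th indicator in $N_w(W_0)$ in orthonormal Hermite polynomials of $u_j^T(W_0-W_1)$, with coefficients $a_{jl}$. Entrywise powers of the correlation matrix $\Gamma$ have norm at most $K$, by Schur's inequality. Hence

$$\operatorname{Var}N_w(W_0)=\sum_{l\ge1}\sum_{i,j}a_{il}a_{jl}\Gamma_{ij}^l\le K\sum_j\sum_{l\ge1}a_{jl}^2\le K\mu.$$

By Chebyshev's inequality, the conditional probability of $B$ is at most $4K/\mu\le2K/(\epsilon\sqrt p)$. The two cases together show that $\mathbb Q(B)\to0$, uniformly in $m$.

*Paths that stay in $S$.* These contribute $\langle f^\alpha,P_1^Sm^{1-\alpha}\rangle$, where $P_s^S$ is the symmetric semigroup killed outside $S$. We use the Stroock–Varopoulos computation (see Davies, 1989). Let $q=1/\min(\alpha,1-\alpha)\ge2$, and let $v_s=P_s^Sv_0$ with $v_0\ge0$ bounded and integrable. For $s>0$ we have $v_s^{q/2}\in H_0^1(S)$, and

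$$\frac d{ds}\int v_s^q=-\frac{2(q-1)}q\int|\nabla v_s^{q/2}|^2\le-\frac{2(q-1)}q\lambda(S)\int v_s^q .$$

Since $(q-1)/q^2=c$, the norm of $P_1^S$ on $L^q$ is at most $e^{-2c\lambda(S)}$. One of $f^\alpha$ and $m^{1-\alpha}$ has norm one in $L^q$, and the other has norm one in the dual space. The lemma follows. ∎

**Proof of Lemma 4:**

Write $\lambda=\lambda_n$. The operator $P_1$ multiplies $\hat\psi$ by $e^{-|\xi|^2/2}$. So replacing $\psi$ by $P_1\psi/\|P_1\psi\|_2$ changes $\psi$ by $o(1)$ in $L^2$, and by (2) it changes $A$ by $o(1)$. After this replacement $\psi$ is positive and smooth, with all derivatives in $L^2\cap L^\infty$. By bounded convergence,

$$\|\Delta\psi+\lambda\psi\|_2\to0. \tag{5}$$

Put $H=\nabla^2\psi$, $B=\nabla\psi\nabla\psi^T/\psi$ and $b=|\nabla\psi|^2/\psi$. Using the Frobenius inner product for matrices, $\|H\|_2=\|\Delta\psi\|_2$ and $\|B\|_2=\|b\|_2$. We claim that

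$$\|b\|_2^2=2\langle H,B\rangle+\langle\Delta\psi,b\rangle,\qquad\|b\|_2\le3\|\Delta\psi\|_2, \tag{6}$$

an estimate of the type used by Lions and Villani (1995). Indeed, the divergence of $|\nabla\psi|^2\nabla\psi/(\psi+\eta)$ integrates to zero for $\eta>0$. This gives the identity with $\psi+\eta$ in the denominators, and the Cauchy–Schwarz inequality then gives the bound. Let $\eta\downarrow0$, using monotone and dominated convergence.

Let $R=\Delta\psi+b$. Then $\|R\|_2=O(1)$ and $\langle R,\psi\rangle=0$. By (5) and (6),

$$\|H-B\|_2^2=\langle R,\Delta\psi\rangle=\langle R,\Delta\psi+\lambda\psi\rangle\to0,\qquad\langle R,b\rangle=2\langle B-H,B\rangle\to0.$$

Adding these gives $\|R\|_2\to0$, and so $\|b-\lambda\psi\|_2\to0$.

Let $\pi=\psi^2$ and $1/2\le s\le1$. Then

$$\tfrac12\Delta\pi^s=s\psi^{2s-1}\{\Delta\psi+(2s-1)b\}=-2s(1-s)\lambda\,\pi^s+\psi^{2s-1}r_n,\qquad\|r_n\|_2\to0.$$

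By Hölder's inequality, the last term tends to zero in $L^{1/s}$. The heat semigroup contracts $L^{1/s}$, so Duhamel's formula gives

$$\|P_1\pi^s-e^{-2s(1-s)\lambda}\pi^s\|_{1/s}\to0 .$$

Taking $s=1$ gives $\|m-\pi\|_1\to0$. Taking $s=\max(\alpha,1-\alpha)$ and using the symmetry of $P_1$, we obtain

$$A(\Pi)=\langle P_1\pi^s,\pi^{1-s}\rangle+o(1)=e^{-2c\lambda}+o(1).\qquad∎$$

**Proof of Lemma 5:**

Take $F=F_n\in C_c^\infty(S)$ with $\|F\|_2=1$ and $\|\nabla F\|_2^2\le\lambda(S)+o(1)$. Since $k\le3p$, we may assume that $\|\nabla F\|_2$ is bounded.

*There is little mass near the hyperplanes.* Let $v_n^2$, with $v_n\ge0$, be the average over $j$ of the densities of $t_j/\sqrt p$ when $\theta$ has density $F^2$. Differentiating under the integral and applying the Cauchy–Schwarz inequality,

$$\int(v_n')^2\le\sum_j\|u_j^T\nabla F\|_2^2\le\|\Gamma\|\,\|\nabla F\|_2^2 . \tag{7}$$

Along a subsequence, $v_n\to v$ weakly in $H^1(\mathbb R)$ and locally uniformly. Also,

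$$\int_{|s|\le w/\sqrt p}v_n^2\le\sup_SN_w/p=o(p^{-1/2}),$$

which forces $v(0)=0$. Then $v(s)^2\le|s|\,|\int_0^s(v')^2|$, and consequently

$$\lim_{\delta\downarrow0}\lim_{n\to\infty}\delta^{-2}\int_{-2\delta}^{2\delta}v_n^2=0. \tag{8}$$

*Moving that mass away.* Fix $\delta>0$ and put $\ell=\delta\sqrt p$. Choose smooth functions with $\chi_0^2+\chi_1^2=1$, $\chi_0=1$ on $[-1,1]$ and $\chi_0=0$ outside $(-2,2)$. For $J\subset\{1,\dots,p\}$, put

$$F_J=F\prod_{j\in J}\chi_0(t_j/\ell)\prod_{j\notin J}\chi_1(t_j/\ell).$$

Then $\sum_JF_J^2=F^2$. In $\sum_J|\nabla F_J|^2$ all cross terms cancel, because $\chi_0\chi_0'+\chi_1\chi_1'=0$. This is the IMS localization formula (Cycon et al., 1987), and it gives

$$\sum_J\|\nabla F_J\|_2^2=\|\nabla F\|_2^2+\frac1{\ell^2}\sum_j\int F^2\,(\chi_0'^2+\chi_1'^2)(t_j/\ell)\le\|\nabla F\|_2^2+\frac C{\delta^2}\int_{-2\delta}^{2\delta}v_n^2 \tag{9}$$

for an absolute constant $C$.

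Let $b_J$ solve $u_j^Tb_J=3\ell$ for $j\in J$ and $u_j^Tb_J=0$ for $j\notin J$. By (D), $|b_J|\le3\ell\sqrt{Kp}=3\sqrt K\delta p$. The translate $F_J(\cdot-b_J)$ is supported where every $|t_j|\ge\ell$ and $|\theta|\le(a+3\sqrt K\delta+o(1))p$. Lemma 1 applies to this translate, so

$$\|\nabla F_J\|_2^2\ge\frac{(k-2)^2}{4(a+3\sqrt K\delta+o(1))^2p^2}\,\|F_J\|_2^2,$$

with an $o(1)$ that does not depend on $J$. Sum over $J$ and use (9). Let $n\to\infty$, and then let $\delta\downarrow0$ using (8). ∎

**Proof of Theorems 1 and 2:**

*Step 1: a partition bound.* Let $C_i$ be a partition of $\mathbb R^p$ into a fixed number of cells. Let $G_i\subset C_i$ be such that $(\theta,x)\in\bigcup_iG_i\times C_i$ with probability tending to one, and attach $S_i$ to $G_i$ as in Lemma 3.

By Hölder's inequality, the complement of this union contributes $o(1)$ to (1). Apply Lemma 3 to $\pi1_{G_i}$ and $m1_{C_i}$. Both have integral at most $\Pi(C_i)+o(1)$, so

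$$A(\Pi)\le\sum_i\Pi(C_i)\,e^{-2c\lambda(S_i)}+o(1). \tag{10}$$

*Step 2: lower bounds.* For Theorem 2, we may assume that $k/p\to\kappa$ and that $|\theta|/p$ converges in law to some $T\in[0,\infty]$. Choose $0<a_1<\dots<a_L<\infty$ that are not atoms of $T$. The spheres of radii $a_ip$ cut $\mathbb R^p$ into cells $C_1,\dots,C_{L+1}$, numbered outward. Since $|x-\theta|=o_P(p)$, the points $x$ and $\theta$ lie in the same cell with probability tending to one.

For $2\le i\le L$, put $G_i=C_i\cap\{N_w\le\epsilon\sqrt p\}$. By nonlocality, $\Pi(C_i\setminus G_i)\to0$ if $\epsilon\to0$ slowly enough. With case (ii) of Lemma 3, Lemma 5 gives $\lambda(S_i)\ge\kappa^2/(4a_i^2)-o(1)$.

For the first and last cells, take $G_i=C_i$ and use case (i). Lemma 1 gives $\lambda(S_1)\ge1/(4a_1^2)-o(1)$, and $\lambda(S_{L+1})\ge0$. Thus (10) yields

$$\limsup A(\Pi)\le e^{-c/(2a_1^2)}+\sum_{i=2}^LP(a_{i-1}<T\le a_i)\,e^{-c\kappa^2/(2a_i^2)}+P(T>a_L).$$

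Let $a_1\to0$, $a_L\to\infty$ and the mesh tend to zero. The right side tends to $Ee^{-c\kappa^2/(2T^2)}$, which proves (3).

For Theorem 1, take $G_i=C_i$ and use case (i) and Lemma 1 in every cell. The same argument applies with $\kappa=1$, and (D) is not needed.

*Step 3: attainment reduces to fixed $g$.* Let $\Pi_g$ denote the prior given $g$. Put $k_*=p$ for the $g$-prior and $k_*=k$ for (4). The law of $|\theta|^2/(gk_*)$ does not depend on $g$ and concentrates at $1$, since $|\theta|^2\sim g\chi^2_{k_*}$. By concavity of $A$, it therefore suffices to prove that

$$A(\Pi_g)\ge e^{-ck_*/(2g)}-o(1)\quad\text{uniformly in }g>0. \tag{11}$$

We may check this along sequences $g=g_n$ for which $\lambda=k_*/(4g)$ has a limit in $[0,\infty]$. If the limit is infinite, there is nothing to prove. Otherwise, by Lemma 4, it suffices to show that $|\xi|^2-\lambda\to0$ in probability.

For the $g$-prior this holds because $\xi\sim N(0,I_p/(4g))$. Theorem 1 is proved.

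*Step 4: the prior (4).* Here $\psi\propto he^{-|\theta|^2/(4g)}$ belongs to $H_0^1(\Omega)$. We have $E|\theta|^{-2}=1/(g(k-2))$ and $\nu^2+\Lambda=\nu(k-2)$. Polar coordinates then give

$$E|\xi|^2=\|\nabla\psi\|_2^2=E\Big[\Big(\frac\nu{|\theta|}-\frac{|\theta|}{2g}\Big)^2+\frac\Lambda{|\theta|^2}\Big]=\frac k{4g}=\lambda. \tag{12}$$

By Lemma 1,

$$E[N_1\mid g]\le\sum_jE[t_j^{-2}\mid g]\le Kk/g.$$

Hence $N_1|\theta|/p^{3/2}=O_P(g^{-1/2})$, and the hierarchical prior is nonlocal.

If $\lambda\to0$, then (12) gives the required convergence. Suppose that $\lambda$ has a finite positive limit. Along a subsequence $|\theta|/p\to a\in(0,\infty)$ in probability, with $k^2/(4a^2p^2)=\lambda+o(1)$. Also $N_1=O_P(1)$. So the set

$$G=\{|\theta|\le(a+\epsilon)p,\ N_1\le\epsilon\sqrt p\}$$

has prior probability tending to one if $\epsilon\to0$ slowly. Apply Lemma 3(ii) with exponent $1/2$, $f=\psi^21_G$ and $m=\psi^2$, and then Lemma 5. This gives

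$$Ee^{-|\xi|^2/2}=\langle\psi,P_1\psi\rangle\le e^{-\lambda/2}+o(1).$$

Combining this with (12),

$$E\Big[e^{-|\xi|^2/2}-e^{-\lambda/2}+\tfrac12e^{-\lambda/2}(|\xi|^2-\lambda)\Big]\le o(1).$$

By strict convexity, the integrand is nonnegative, and it is bounded away from zero when $|\xi|^2$ is bounded away from $\lambda$. Thus $|\xi|^2-\lambda\to0$ in probability. Theorem 2 is proved. ∎

**Proof of Theorem 3:**

(i) We have $\psi(\theta)\propto\prod_j\sqrt q\,(u_j^T\theta/\sqrt g)$. Hence $\xi=g^{-1/2}\sum_j\eta_ju_j$, where the $\eta_j$ are i.i.d. with density $|\widehat{\sqrt q}|^2$ and second moment $\mathcal I/4$. By the law of large numbers,

$$|\xi|^2=\frac{\eta^T\Gamma\eta}g=\frac{p\,\mathcal I}{4g}(1+o_P(1)),\qquad|\theta|^2=t^T\Gamma^{-1}t=gpM(1+o_P(1)).$$

Lemma 4 gives the formula. For $q\propto s^{2r}\phi(s)$ we have $M=2r+1$ and $\int s^{-2}q=1/(2r-1)$. Therefore

$$\mathcal I=\int(2r/s-s)^2q=\frac{4r-1}{2r-1}.$$

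(ii) For $r=1$ we have $\mathcal I=M=3$. The computation in (i) shows that Step 3 above, including (11), applies with $k_*=3p$. The prior is nonlocal by Section 2.3, so (3) supplies the matching lower bound.

(iii) Let $\zeta$ be even, bounded and Lipschitz. Put $Z(\theta)=p^{-1}\sum_j\zeta(t_j/\sqrt p)$. Let $\tau$ be the mean of $\zeta$ under the density proportional to $s^2e^{-3s^2/(2a^2)}$. It suffices to show that $Z\to\tau$ in probability.

Suppose not. Passing to a subsequence and changing the sign of $\zeta$ if necessary, we may assume that $Z$ converges in law and that $C_1=\{Z>\tau+\eta\}$ has positive limiting probability. Here $\eta>0$, and $\tau+\eta$ is not an atom of the limit law. Let $C_2$ be the complement of $C_1$, and put

$$G_i=C_i\cap\{|\theta|\le(a+\epsilon)p,\ N_w\le\epsilon\sqrt p\},$$

with $\epsilon\to0$ slowly. The Lipschitz constant of $Z$ is $O(1/p)$. Hence $Z(x)-Z(\theta)\to0$ in probability, so (10) applies, and $Z\ge\tau+\eta-o(1)$ on $S_1$.

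By Lemma 5, both $\lambda(S_i)$ are at least $9/(4a^2)-o(1)$. Since $A(\Pi)\to e^{-9c/(2a^2)}$, inequality (10) forces $\lambda(S_1)\to9/(4a^2)$.

Construct $v_n\to v$ from $S_1$ as in the proof of Lemma 5. We have $\int s^2v_n^2\le a^2+o(1)$, so the densities $v_n^2$ are tight. Using (7), the limit satisfies

$$v(0)=0,\quad\int v^2=1,\quad\int s^2v^2\le a^2,\quad\int(v')^2\le\frac9{4a^2},\quad\int\zeta v^2\ge\tau+\eta.$$

Put $b=3/(2a^2)$. Since $v/s\in L^2$ by Hardy's inequality, integration by parts on each half-line gives

$$\int\Big(v'-\frac vs+bsv\Big)^2=\int(v')^2+b^2\int s^2v^2-3b\le0 .$$

So $v$ is a multiple of $|s|e^{-bs^2/2}$ on each half-line. As $\zeta$ is even, $\int\zeta v^2=\tau$, which is a contradiction. ∎

**Proof of Theorem 4:**

The pair $(\hat\beta,\hat\sigma)$ is sufficient. So $1-c\,\mathcal E_\alpha$ is the affinity between the joint law of $(\beta,\hat\beta,\hat\sigma)$ and the law obtained from it by redrawing $\beta$ from $N(\hat\beta,\hat\sigma^2V)$.

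The ratio $U=\hat\sigma^2/\sigma^2\sim\chi^2_{n-p}/(n-p)$ is independent of $(\beta,\sigma,\hat\beta)$. Modify the model by drawing $\hat\beta$ from $N(\beta,\hat\sigma^2V)$ in place of $N(\beta,\sigma^2V)$. The Kullback–Leibler divergence between these two normal laws is

$$\tfrac p2(U-1-\log U)=O_P(p/n).$$

Both joint laws therefore change by $o(1)$ in total variation, uniformly over priors. By (2), so does their affinity.

Given $\hat\sigma$, the modified model has known variance and standardized parameter $\theta'=\theta/\sqrt U$. Writing $\mathcal L$ for a law, we obtain

$$1-c\,\mathcal E_\alpha=E\,A(\mathcal L(\theta'\mid\hat\sigma))+o(1).$$

By concavity, the expectation is at most $A(\mathcal L(\theta'))$. Now $|\theta'|/|\theta|\to1$ in probability, and if $\Pi$ is nonlocal with window $w$, then $\mathcal L(\theta')$ is nonlocal with window $w/2$. Theorems 1 and 2 therefore give the lower bounds.

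For each of the three optimal families, condition further on $(\sigma,g)$. By concavity, the expectation is at least $E\,A(\Pi_{g/U})$. The uniform bound (11) and the convergence $U\to1$ give attainment. ∎
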